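# The Price of Robustness in Randomized Integration

Claude

*Autonomous unpublished manuscript*

ABSTRACT: The usual way to protect a variance reduction method against heavy tails, at confidence level $1-\delta$, and against $k$ corrupted function values is to aggregate about $m=k+\log(1/\delta)$ independent replicates. This multiplies the cost by $m$. We determine how much of this cost is necessary. For every error guarantee expressed by a seminorm dominated by the $L^2$ norm, we define a covering number $\tau$ and show that every method, adaptive or not, needs order $m\tau$ evaluations. Conversely, if the seminorm controls the distance to a space of dimension $D$, then $O(D+m\tau)$ evaluations achieve the guarantee up to an absolute constant. The costs of variance reduction and of robustness therefore add. As consequences, splitting the budget is unavoidable for scrambled nets, while on Sobolev spaces with integrability above two we obtain optimal robust rates that improve on replication. The main tool is a random set of $O(D)$ nodes that discretizes from one side, simultaneously, all increasing concave losses of $f^2$ on an arbitrary $D$-dimensional space.

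KEYWORDS: Robust statistics; randomized quasi Monte Carlo; information-based complexity; sampling discretization

MSC2020: 65C05; 65D32; 62G35; 41A17

## 1 Introduction

**Context.** Let $\mu(F)=\int_{[0,1]^d}F(x)\,dx$, where $F$ is a square integrable Borel function. A variance reduction method integrates part of $F$ almost exactly, and its error depends on what remains. We measure this remainder by a seminorm $p$ with $p(F)\le\|F\|_2$. There are three main examples.

- For a space $V$ of control variates, $p(F)=\operatorname{dist}(F,V)$ is the $L^2$ distance to $V$.
- For a scrambled net of $N$ points in base $b$ with quality parameter $t$, let $\sigma_N(F)$ be the standard deviation of the net average. Then $p(F)=\sqrt{N/\Gamma}\,\sigma_N(F)$, where $\Gamma=b^t\big(\frac{b+1}{b-1}\big)^d$, see [18].
- For a smoothness space $\mathcal W$ and $a>0$, take $p(F)=\inf_g\{a\|g\|_{\mathcal W}+\|F-g\|_2\}$.

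Gobet, Lerasle and Métivier [8] seek estimators that retain the variance reduction and have Gaussian dependence on the uncertainty. With a budget of $B$ evaluations, this means

$$\mathbb P\Big(|\widehat\mu-\mu(F)|>A\,p(F)\sqrt{\log(1/\delta)/B}\Big)\le\delta\quad\text{for every }F. \tag{1.1}$$

They obtain (1.1) by robustly aggregating $n\gtrsim\log(1/\delta)$ scrambled nets of size $N=B/n$. Since smaller nets reduce less variance, they recommend taking $n$ as small as possible. This raises the question we study. *Is the splitting forced by (1.1), or is it only a feature of the construction? In general, what does robustness cost?*

We work in the following model.

- A method with budget $B$ chooses at most $B$ nodes, possibly randomly and adaptively, and receives an answer at each of them.
- The answers are the values of $F$, except that an adversary may replace $k$ of them arbitrarily. The adversary knows $F$ and sees the nodes as they are queried, but does not see future nodes. The setting of [8] is $k=0$.
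- Throughout, $0<\delta\le1/4$ and

$$L=\log(1/\delta),\qquad m=k+L,\qquad T=m/k\quad(T=\infty\text{ if }k=0).$$

- $B(\varepsilon,\delta,k)$ is the least budget of a method that satisfies, for every $F$ and every adversary,

$$\mathbb P\big(|\widehat\mu-\mu(F)|>\varepsilon\,p(F)\big)\le\delta. \tag{1.2}$$

The letters $c,C$ denote positive absolute constants unless stated otherwise. Taking the median of $O(m)$ runs gives the benchmark

$$B(\varepsilon,\delta,k)\le C\,m\,B(\varepsilon,1/4,0). \tag{1.3}$$

**Earlier work.** Sub-Gaussian estimation from independent observations is studied in [7]. Replication is also the source of confidence in median quasi Monte Carlo methods [9, 19, 24]. Kunsch and Rudolf [12] found the optimal error quantiles on isotropic Sobolev balls, see also [11]. These improve on (1.3), but they require $F$ itself to be smooth.

Weighted least squares learns a control variate in any $D$-dimensional space from $O(D\log D)$ values [6], and even from $O(D)$ values [3, 4]. For general $F\in L^2$ these guarantees hold in expectation or with constant probability. Robust regression from independent nodes [13, 16] gives high confidence under a small-ball assumption, whose constant multiplies $D$ in the sample size.

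**Our contributions.** We attach to $p$ a covering number $\tau(\varepsilon)$, defined by a convex program. If $p\ge\operatorname{dist}(\cdot,V)$ and $\dim V=D$, Theorem 5.1 states that

$$B(\varepsilon/3,\delta,k)\ge \frac{m\,\tau(\varepsilon)}{32},\qquad B(C\varepsilon,\delta,k)\le C\big(D+m\,\tau(\varepsilon)\big).$$

There is no assumption on $V$ and no logarithmic loss. The result identifies the cost of each additional unit of $\log(1/\delta)$ and of each additional outlier.

For scrambled nets it shows that no method whatever can avoid the splitting in [8]. For Sobolev spaces it gives the optimal rate among methods that are stable under $L^2$ perturbations. The same arguments determine the cost of robust least squares in an arbitrary space $V$.

The upper bound rests on a discretization result, Theorem 3.1. To our knowledge, both theorems are new. They count function values only: our constants are very large, and we do not claim that the estimator can be computed efficiently.

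**Outline.** Section 2 defines $\tau$ and gives the lower bound. Sections 3 and 4 describe the nodes and the estimator. Section 5 combines them, and Section 6 gives applications. The two longer proofs are in the appendices.

## 2 Does high confidence require splitting the budget?

Call $G$ an *$\varepsilon$-fooling function* if $p(G)\le1$ and $\mu(G)\ge\varepsilon$. A method must distinguish such a function from zero. Its values can be hidden in two ways. An outlier erases any value at a fixed cost. A small $L^2$ perturbation erases a value with a probability that decreases polynomially in the size of that value. The next definition accounts for both.

**Definition 2.1.** For an integrable $\nu\ge0$, the *exposure* of $G$ to $\nu$ is

$$\mathcal E(G,\nu)=\int_{\{G\ne0\}}\nu\,\min\big\{T,\ 1+\log(1+G^2/\nu)\big\}\,dx,$$

with integrand zero where $\nu=0$. We set

$$\tau(\varepsilon)=\inf\Big\{\int\nu:\ \mathcal E(G,\nu)\ge1\text{ for every $\varepsilon$-fooling function }G\Big\}.$$

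The exposure is concave and nondecreasing in $\nu$, and it is at least $\int_{\{G\neq0\}}\nu$. When $k=0$, $\tau$ does not depend on $\delta$. When $k\ge L$, it is within a factor two of the fractional hitting number of the supports of the fooling functions. It is thus an analogue of randomized certificate complexity [1].

**Lemma 2.1.** *If $\|G\|_2\le H$ and $\mathcal E(G,\nu)\ge1$, then $\int_{\{G\ne0\}}\nu\ge 1/(4\log(e+H^2))$.*

*Proof.* Let $y=\int_{\{G\ne0\}}\nu$. By Jensen's inequality and $\log(1+z)\le\sqrt z$,

$$1\le y\big(1+\log(1+H^2/y)\big)\le2y\log(e+H^2)+\sqrt y .$$

One of the last two terms is at least $1/2$. $\square$

Apply the lemma to $\varepsilon^{-1}\mathbf 1_S$ for $\lfloor\varepsilon^{-2}\rfloor$ disjoint sets $S$ of measure $\varepsilon^2$. This gives

$$\tau(\varepsilon)\ge c\,\varepsilon^{-2}\qquad(0<\varepsilon\le1). \tag{2.1}$$

**Theorem 2.1.** *For every seminorm $p\le\|\cdot\|_2$ and every $\varepsilon>0$,*

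$$B(\varepsilon,\delta,k)\ge m\,\tau(3\varepsilon)/32 .$$

The proof, in Appendix B, uses Bakhvalov's device of a random integrand, as does [12]. The following form is convenient in applications.

**Corollary 2.1.** *Suppose a method with budget $B$ satisfies (1.2) with $\varepsilon=A\sqrt{m/B}$. Let $G_1,\dots,G_M$ have disjoint supports, with*

$$\mu(G_j)=1,\qquad\|G_j\|_2^2\le aM,\qquad p(G_j)\le1/(3\varepsilon).$$

*Then $M\le C\log(e+aA^2)\,B/m$.*

*Proof.* Put $z=Mm/B$. The functions $3\varepsilon G_j$ are $3\varepsilon$-fooling, with squared norms at most $9aA^2z$. Lemma 2.1 and Theorem 2.1 give $z\le128\log(e+9aA^2z)$, which implies the claim. $\square$

## 3 Theory of robust sampling designs

A lower frame bound says that a function of $V$ that is large in $L^2$ is large on the nodes. This is not enough for robustness, because a single node may carry all the evidence. We need a function that is large on a substantial set to be large at proportionally many nodes. The nodes must also be random enough to control an arbitrary $L^2$ remainder with exponentially high probability.

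**Theorem 3.1.** *Let $V$ be spanned by $D\ge1$ orthonormal functions, and let $\pi\ge0$ be integrable. There are random nodes $x_i$ and weights $w_i>0$, at most $C(D+\int\pi)$ in number, with the following properties.*

*(i) Almost surely, for all $f\in V$,*

$$\int\min\{f^2,\pi\}\,dx\le32\sum_i\min\{w_if(x_i)^2,1\}.$$

*(ii) For every square integrable $h$,*

$$\mathbb E\prod_i\big(1+w_ih(x_i)^2\big)\le2\exp\big(9\|h\|_2^2\big).$$

The proof is in Appendix A and works on any probability space.

Let $\psi$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\psi(0)=0$ and $\psi(z)=o(z)$ at infinity. Such a function is a positive mixture of the functions $\min\{z,a\}$, $a>0$. If $\pi>0$, applying (i) to $f/\sqrt a$ and integrating in $a$ gives

$$\int\pi\,\psi(f^2/\pi)\,dx\le32\sum_i\psi\big(w_if(x_i)^2\big),\qquad f\in V. \tag{3.1}$$

**Remark 3.1.** For the constant function $\pi=D$, the proof gives $w_i\le6/D$. Hence one set of $O(D)$ nodes satisfies

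$$\int|f|^q\le\frac{192}D\sum_i|f(x_i)|^q$$

for all $f\in V$ and all $0<q\le2$. Two-sided discretization of a single loss has a large literature: see [22] for $L^1$, and [5, 10] for truncated and more general losses. The sizes in those works are superlinear in $D$. Our inequality is one-sided, but it has linear size, covers bounded losses at every scale, and comes with property (ii).

## 4 Theory of robust control variates

In this section $\dim V=D\geq 1$ and

$$\operatorname{dist}(F,V)\le p(F)\le\|F\|_2\quad\text{for all }F. \tag{4.1}$$

Fix $\varepsilon>0$ and an integrable $\nu\ge0$. Put

$$K=3100,\qquad\psi(z)=\min\{\log(1+z),T\},\qquad\pi=m(3K\nu+\varepsilon^{-2})+\pi_0,$$

where the constant $\pi_0\in[0,1)$ makes $n'=\int\pi$ an integer. By concavity,

$$\psi\big((a+b)^2\big)\le2\psi(a^2)+2\psi(b^2). \tag{4.2}$$

### 4.1 Fitting the control variate

Query the nodes of Theorem 3.1 for $(V,\pi)$, and let $y_i$ be the answers. Call a pair $(s,g)\in(0,\infty)\times V$ *admissible* if

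$$p(g)\le2s\quad\text{and}\quad\sum_i\psi\Big(\frac{m\,w_i\,(y_i-g(x_i))^2}{s^2}\Big)\le12m .$$

Admissibility is preserved when $s$ increases, and $(s,0)$ is admissible for large $s$. Let $s_*$ be the infimum of the admissible scales. If $s_*>0$, choose $\widehat g$ with $(2s_*,\widehat g)$ admissible. If $s_*=0$, choose $\widehat g$ admissible at every scale. This is a constrained S-estimator in the sense of [21].

To see that the second choice is possible, take admissible pairs $(s_j,g_j)$ with $s_j\to0$. Along a subsequence, the set $I$ of indices whose loss equals $T$ is constant. Then $p(g_j)\to0$ and $g_j(x_i)\to y_i$ for $i\notin I$. The corresponding linear map from $V$ to $\mathbb R^{I^c}\times V/(V\cap\ker p)$ has closed range, so some $\widehat g$ attains these limits.

The admissible sets are defined by closed continuous constraints in finite dimension, so $\widehat g$ can be chosen measurably.

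The fit need not be close to $F$ in $L^2$. However, its residual splits into a small part and a part of low exposure.

**Proposition 4.1.** *Fix $F$ and $s>2p(F)$. Put*

$$R=F-\widehat g,\qquad S=\{mR^2>s^2\pi\},\qquad G=\frac{R\mathbf 1_S}{s\sqrt{3K}}.$$

*With probability at least $1-\delta/2$,*

$$\int_S\pi\le2Km,\qquad\|R\mathbf 1_{S^c}\|_2^2\le2Ks^2,\qquad p(G)\le1,\qquad\mathcal E(G,\nu)<1. \tag{4.3}$$

*Proof.* Let $g$ be the orthogonal projection of $F$ on $V$, and let $h=F-g$. By (4.1), $\|h\|_2\le s/2$ and $p(g)\le s$. Theorem 3.1(ii) and Markov's inequality give, with probability at least $1-\delta/2$,

$$\sum_i\log\big(1+4mw_ih(x_i)^2/s^2\big)\le9m+\log(4/\delta)\le11m.$$

Each corrupted answer contributes at most $T$ to the loss, so together they contribute at most $m$. Thus $(s/2,g)$ is admissible. It follows that $(s,g)$ and $(s,\widehat g)$ are both admissible.

Let $f=\sqrt m\,(g-\widehat g)/s$. By (4.2), $\sum_i\psi(w_if(x_i)^2)\le48m$. Using (3.1), then (4.2) and $\psi(z)\le z$, we obtain

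$$\int\pi\,\psi\Big(\frac{mR^2}{s^2\pi}\Big)\le2\cdot32\cdot48\,m+\frac{2m\|h\|_2^2}{s^2}\le Km. \tag{4.4}$$

Since $\psi(z)\ge(\log2)\min\{z,1\}$, the first two bounds in (4.3) follow. Next,

$$p(R\mathbf 1_S)\le p(F)+p(\widehat g)+\|R\mathbf 1_{S^c}\|_2\le\big(\tfrac52+\sqrt{2K}\big)s\le s\sqrt{3K}.$$

Finally, $\nu\le\pi/(3Km)$. Monotonicity of the exposure and (4.4) give

$$\mathcal E(G,\nu)\le\frac1{3Km}\int_S\pi\Big[1+\psi\Big(\frac{mR^2}{s^2\pi}\Big)\Big]\le\frac{1+1/\log2}{3}<1.\qquad\square$$

### 4.2 Trimmed correction

Draw $n'$ new independent nodes $x_i'$ with density $\pi/n'$, and let $y_i'$ be the answers. Put

$$Y_i=\frac{y_i'-\widehat g(x_i')}{\pi(x_i')}.$$

Discard the $r=\lceil5Km\rceil$ terms of largest absolute value, or all terms if $n'\le r$. Our estimator is

$$\widehat\mu=\mu(\widehat g)+\sum_{i\text{ retained}}Y_i. \tag{4.5}$$

**Proposition 4.2.** *Condition on a first stage for which (4.3) holds. With probability at least $1-\delta/2$,*

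$$\big|\widehat\mu-\mu(\widehat g)-\mu(R\mathbf 1_{S^c})\big|\le C\varepsilon s .$$

*Proof.* The new nodes are independent of $R$, because the adversary did not see them during the first stage. Let $Y_i'=(R\mathbf 1_{S^c}/\pi)(x_i')$. Since $\pi\ge m/\varepsilon^2$,

$$|Y_i'|\le\frac{\varepsilon s}m,\qquad\sum_i\mathbb EY_i'=\mu(R\mathbf 1_{S^c}),\qquad\sum_i\mathbb E(Y_i')^2\le\frac{2K\varepsilon^2s^2}m .$$

We have $\log(8/\delta)\le3m$. Bernstein's inequality therefore shows that $\sum_iY_i'$ is within $C\varepsilon s$ of its mean, except with probability $\delta/4$.

The number of new nodes in $S$ is binomial with mean at most $2Km$. By Chernoff's bound, it exceeds $4Km+2L$ with probability at most $e^{-2L}\le\delta/4$. Otherwise, counting the corrupted answers as well, $Y_i\ne Y_i'$ for at most $r$ indices. Every retained term then has absolute value at most $\varepsilon s/m$. Hence the retained sum differs from $\sum_iY_i'$ by at most $3r\varepsilon s/m\le C\varepsilon s$. $\square$

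## 5 Error bounds for robust integration

**Theorem 5.1.** *Let $p$ satisfy (4.1) for a space $V$ of dimension $D$. For all $0<\varepsilon\le1$, $0<\delta\le1/4$ and integers $k\ge0$,*

$$B(\varepsilon/3,\delta,k)\ge\frac{m\,\tau(\varepsilon)}{32},\qquad B(C\varepsilon,\delta,k)\le C\big(D+m\,\tau(\varepsilon)\big).$$

*The upper bound is attained by (4.5). Its nodes do not depend on the answers, and it does not use the value of $p(F)$.*

*Proof.* The lower bound is Theorem 2.1. For the upper bound we may assume $\tau(\varepsilon)<\infty$. Choose $\nu$ feasible in Definition 2.1 with $\int\nu\le2\tau(\varepsilon)$. By (2.1), the two stages together use at most $C(D+m\tau(\varepsilon))$ nodes.

Fix $s>2p(F)$. With probability at least $1-\delta$, the conclusions of Propositions 4.1 and 4.2 both hold. Since $\mathcal E(G,\nu)<1$, neither $G$ nor $-G$ is $\varepsilon$-fooling. As $p(G)\le1$, this forces $|\mu(G)|<\varepsilon$. Therefore

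$$|\widehat\mu-\mu(F)|\le C\varepsilon s+|\mu(R\mathbf 1_S)|\le\big(C+\sqrt{3K}\big)\varepsilon s .$$

The estimator does not depend on $s$, so we may let $s\downarrow2p(F)$. $\square$

We make three comments.

- **Comparison with replication.** The multiplier of $m$ in (1.3) is the whole cost of the underlying method. Theorem 5.1 replaces it by $\tau$, and shows that nothing of smaller order is possible. Variance reduction is paid for once, through $D$.

- **Range in which the bounds match.** Up to constants in the budget and the accuracy, the two bounds agree whenever $m\tau\gtrsim D$. The upper bound is also optimal, for every $m$, whenever order $D$ evaluations are already needed at constant confidence.

- **The term $D$.** Suppose $p=\operatorname{dist}(\cdot,V)$. Then every method needs at least as many nodes as the smallest linear rule that is exact on $V$. Indeed, draw $F$ from a nondegenerate Gaussian law on $V$. After fewer evaluations, the conditional law of $\mu(F)$ is still a nondegenerate Gaussian, whereas (1.2) requires an exact answer with probability $3/4$. Some spaces have exact rules with far fewer than $D$ nodes. For them (1.3) can be better when $m$ is small, and we do not determine the budget in that range.

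## 6 Applications

### 6.1 Scrambled nets: the splitting is necessary

**Theorem 6.1.** *Let $\sigma_N$ and $\Gamma$ be as in Section 1. Suppose that, for every $F$, a method with budget $B$ has error at most*

$$A\,\sqrt N\sigma_N(F)\,\sqrt{m/B}$$

*with probability at least $1-\delta$. Then*

$$N\le C\,b^t\log(e+A^2\Gamma)\,\frac Bm .$$

*Proof.* Partition the cube into $M=N/b^t$ elementary intervals $Q_j$ of equal volume. The net integrates $G_j=M\mathbf 1_{Q_j}$ exactly, so $p(G_j)=0$. Apply Corollary 2.1 with $a=1$ and with $A\sqrt\Gamma$ in place of $A$. $\square$

Conversely, median-of-means over independent scrambles gives this guarantee with an absolute $A$ once $B\ge CNm$. Thus the restriction $N\lesssim B/\log(1/\delta)$ in [8, Theorem 5.1] cannot be removed by another aggregation rule, by other points, or by adaptivity. In particular, a bound $A\sigma_B(F)\sqrt{\log(1/\delta)}$ valid for all $F$ forces $A$ to grow like a power of $1/\delta$.

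### 6.2 Sobolev spaces: the optimal robust rate

Let $r\ge1$ be an integer, $2\le q\le\infty$, $\alpha=r/d$ and $k=0$. Consider methods such that, for every decomposition $F=g+h$, the $(1-\delta)$-quantile of the error is at most

$$E\,\|g\|_{W^r_q}+A\,\|h\|_2\sqrt{L/B}. \tag{6.1}$$

Such a method exploits smoothness and stays sub-Gaussian when smoothness fails. Let $E^*$ be the infimum of the attainable $E$.

**Theorem 6.2.** *There is $A_0=A_0(r,d,q)$ such that, for $A\ge A_0$ and $B\ge A_0L$,*

$$E^*\asymp B^{-\alpha}\sqrt{L/B}+(L/B)^{\alpha+1-1/q},$$

*with constants depending only on $r,d,q,A$.*

*Proof.* Constants in this proof may depend on these parameters.

*Upper bound.* Let $P_M$ be the orthogonal projection on piecewise polynomials of degree less than $r$, on a regular grid of $M$ cubes. Its kernel is bounded by $c_0M$, where we may take $c_0\ge5$, and $\|g-P_Mg\|_q\le CM^{-\alpha}\|g\|_{W^r_q}$. Choose $M'\asymp B$ and $M\asymp B/L$, with small enough constants. Let $V$ be the range of $P_{M'}$, and put

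$$\eta=\frac1{2c_0M},\qquad a=C\big(B^{-\alpha}+\eta^{\alpha+1/2-1/q}\big),\qquad p(F)=\inf_g\big\{a\|g\|_{W^r_q}+\|F-g\|_2\big\}.$$

For large $C$, condition (4.1) holds.

Suppose $G$ vanishes outside a set $S$ of measure at most $\eta$. Then $\int_S|P_MG|\le\frac12\|G\|_1$. For any decomposition $G=g+h$, Hölder's inequality gives

$$|\mu(G)|\le\|G\|_1\le2\int_S|G-P_MG|\le2\sqrt\eta\,\|h\|_2+2\eta^{1-1/q}\|g-P_Mg\|_q .$$

Hence $|\mu(G)|\le2\sqrt\eta\,p(G)$. The constant $\nu=1/\eta$ is therefore feasible at accuracy $3\sqrt\eta$, so $\tau(3\sqrt\eta)\le1/\eta$. Theorem 5.1 gives error $C\sqrt\eta\,p(F)$ within budget $B$.

*Lower bound.* The first term is [12, Theorem 2.3]. It states that, for $q\geq2$, every method has a worst-case error quantile at least $c\min\{B^{-\alpha},B^{-\alpha}\sqrt{L/B}\}$ on the unit ball of $W^r_q$.

For the second term, note that (6.1) is (1.2) with $\varepsilon=A\sqrt{L/B}$ and with $a=E/\varepsilon$ in the seminorm above. Rescale a smooth bump to each of $M$ grid cubes so that

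$$\mu(G_j)=1,\qquad\|G_j\|_2^2\le CM,\qquad\|G_j\|_{W^r_q}\le CM^{\alpha+1-1/q}.$$

Take $M\asymp B/L$ larger than Corollary 2.1 permits. Then $p(G_j)>1/(3\varepsilon)$ for some $j$, which gives $E\ge cM^{-(\alpha+1-1/q)}$. $\square$

Replication gives $(L/B)^{\alpha+1/2}$. For $q=2$ this is optimal under (6.1), so robustness costs a factor $L^\alpha$ over the rate of [12]. For $q>2$, robustness costs only a constant factor as long as

$$L\le B^{\gamma},\qquad\gamma=\frac{1/2-1/q}{\alpha+1/2-1/q}.$$

### 6.3 Low-order interactions in high dimension

Divide $[0,1]$ into $M\ge2$ equal cells. Let $V$ be spanned by the functions that depend only on the cells of at most $r\le d$ coordinates, and let $p=\operatorname{dist}(\cdot,V)$. Then $D\le(dM)^r$. Hypercontractivity [17, Chapter 10] gives $\|g\|_4^4\le(9M)^r\|g\|_2^4$ on $V$.

Suppose $G=g+h$, with $g\in V$ and $\|h\|_2\le1$, vanishes outside a set $S$ with $|S|\le\frac14(9M)^{-r}$. Then $\|g\|_2^2\le2\|g\mathbf 1_{S^c}\|_2^2\le2$, and so $|\mu(G)|\le3\sqrt{|S|}$. A constant $\nu$ now gives

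$$\tau(\varepsilon)\le4(9M)^r+9\varepsilon^{-2}.$$

The error $C\operatorname{dist}(F,V)\sqrt{m/B}$ is therefore attainable once $B\ge C(D+(9M)^rm)$. By Corollary 2.1, $B\ge cM^rm$ is necessary. For fixed $r$, each outlier costs order $M^r$ evaluations, independently of $d$.

By comparison, each replicate of an exact rule needs at least $\binom d{\lfloor r/2\rfloor}$ nodes. With fewer nodes, some nonzero sum of interactions of order $\lfloor r/2\rfloor$ vanishes at all of them, and its square belongs to $V$.

### 6.4 Robust least squares

For learning the control variate itself, the additive formula is sharp for every space. For $A\ge1$, let $\kappa(A)$ be the infimum of $\int\nu$ over all $\nu\geq0$ such that

$$\int_{\{G\ne0\}}\nu\ge1\quad\text{whenever }\operatorname{dist}(G,V)\le1\text{ and }\|G\|_2\ge A.$$

Let $B_{\rm LS}(A)$ be the least budget that guarantees $\|F-\widehat g\|_2\le A\operatorname{dist}(F,V)$ with probability $1-\delta$, in the presence of $k$ outliers.

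**Theorem 6.3.** *For every $V$ of dimension $D\geq1$,*

$$B_{\rm LS}(CA)\le C\big(D+m\,\kappa(A)\big),\qquad B_{\rm LS}(A)\ge c\Big(D+\frac{m\,\kappa(3A)}{\log(e+A)}\Big).$$

*Proof.* Take $p=\operatorname{dist}(\cdot,V)$, and note that $\kappa(A)\ge1$. Apply Proposition 4.1 with $\varepsilon=1$ and a nearly optimal $\nu$. Then (4.3) forces $\|G\|_2<A$, so $\|R\|_2\le CAs$. Let $s\downarrow2p(F)$.

For the lower bound, the Gaussian argument of Section 5 shows that $D$ evaluations are needed. By the last paragraph of Appendix B, a method with budget $B$ yields $\nu$ with $\int\nu\le32B/m$ and $\mathcal E(G,\nu)\ge1$ whenever $p(G)\le1$ and $\|G\|_2=3A$. Functions of larger norm can be scaled down without changing their support. Lemma 2.1 then gives $\kappa(3A)\le128\log(e+9A^2)B/m$. $\square$

## 7 Conclusion

The cost of robustness is governed by how well an integrand can hide its mass. This can be much smaller than the cost of variance reduction. Replication is optimal when the two costs are comparable, as they are for the variance of a scrambled net. When hiding is difficult, the variance reduction can be paid for once and then protected cheaply.

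Three questions remain open here. The first is the budget for small $m$, when exact rules use far fewer than $D$ nodes. The second is whether Theorem 5.1 holds against an adversary who sees both stages in advance. The third is whether it can be attained in polynomial time.

## A Construction of the sampling design

We prove Theorem 3.1. Let $v=(v_1,\dots,v_D)^\top$ be the orthonormal basis. Increasing $\pi$ strengthens (i), so replace $\pi$ by $\pi+|v|^2+1$. Put

$$d\rho=\pi\,dx,\qquad\beta=\int\pi\ge D,\qquad u=v/\sqrt\pi .$$

Then $|u|\le1$ and $\int uu^\top d\rho=I$. We construct $O(\beta)$ pairs $(x_i,\omega_i)$ such that, for all $a\in\mathbb R^D$ and all $\rho$-integrable $\phi\ge0$,

$$\int\min\{\langle a,u\rangle^2,1\}\,d\rho\le32\,\Sigma(a),\qquad\Sigma(a):=\sum_i\min\{\omega_i\langle a,u(x_i)\rangle^2,1\}, \tag{A.1}$$

$$\mathbb E\prod_i\big(1+\omega_i\phi(x_i)\big)\le2\exp\Big(9\int\phi\,d\rho\Big). \tag{A.2}$$

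The theorem follows with $w_i=\omega_i/\pi(x_i)$ and $\phi=h^2/\pi$.

### A.1 A random frame

This step is the barrier method of [2], randomized as in [4, 15]. Start with $A=I$, and maintain $A\succ0$ and $\operatorname{tr}A^{-1}=D$. At each step put

$$Z=\Big(A-\frac I{3D}\Big)^{-1},\qquad\Delta=\operatorname{tr}Z-D,\qquad\ell=\frac{u^\top Z^2u}\Delta-u^\top Zu .$$

Since $A\succeq I/D$, we have $A^{-1}\prec Z\preceq\frac32A^{-1}$. Also $0<\Delta=\operatorname{tr}(ZA^{-1})/(3D)\le\operatorname{tr}(Z^2)/(3D)$. Therefore $\int\ell\,d\rho\ge3D/2$, and the set $\Omega=\{\ell\ge D/(2\beta)\}$ satisfies $\int_\Omega\ell\,d\rho\ge D$.

Draw $x$ from the law proportional to $\ell\mathbf 1_\Omega\rho$. Set $\omega=1/\ell(x)\le2\beta/D$, and replace $A$ by $A-I/(3D)+\omega u(x)u(x)^\top$. The Sherman–Morrison formula shows that both invariants are preserved. Given the past, $\mathbb E[\omega\phi(x)]\le D^{-1}\int\phi\,d\rho$.

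After $6D$ steps, the vectors $z_i=\sqrt{\omega_i}\,u(x_i)$ satisfy

$$H:=\sum_{i\le6D}z_iz_i^\top\succeq I,\qquad\mathbb E\prod_{i\le6D}\big(1+\omega_i\phi(x_i)\big)\le\exp\Big(6\int\phi\,d\rho\Big). \tag{A.3}$$

We condition on this frame from now on. Define $\xi(x)=(z_i^\top H^{-1}u(x))_{i\le6D}$ and $b(a)=(\langle a,z_i\rangle)_{i\le6D}$. Then

$$|\xi(x)|\le1,\qquad\langle a,u(x)\rangle=\langle b(a),\xi(x)\rangle. \tag{A.4}$$

### A.2 Functions with small loss on the frame

Write $\varphi_b(\xi)=\min\{\langle b,\xi\rangle^2,1\}$ and $\mathcal N(b)=\sum_i\min\{b_i^2,1\}$. For a probability measure $P$, let $P_n$ be the empirical measure of $n$ independent draws.

**Lemma A.1.** *Let $P$ be supported in the unit ball of $\mathbb R^{6D}$. Let $s\ge1$ be an integer and $0<\gamma<1$. If $n\ge Cs\gamma^{-4}\log(e+6D/s)$, then*

$$\mathbb E\sup_{\mathcal N(b)\le s}|P\varphi_b-P_n\varphi_b|\le\gamma .$$

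*Proof.* Fix the sample and $\eta\in(0,1)$. Separating the coordinates of modulus above one, write $b=b'+b''$, where $b'$ has at most $s$ nonzero coordinates and $|b''|^2\le s$.

The vectors $(\langle b'',\xi_i\rangle/\sqrt n)_{i\le n}$ form a set of Gaussian width at most $\sqrt s$. By Sudakov's inequality [14, Theorem 3.18], the functions $\langle b'',\cdot\rangle$ have an $\eta$-net in $L^2(P_n)$ of log-cardinality at most $Cs/\eta^2$.

Fix an element $g$ of this net and a set of $\min\{s,6D\}$ coordinates supporting $b'$. There are at most $(e(1+6D/s))^s$ such sets. The functions $g+\langle b',\cdot\rangle$, clipped to $[-1,1]$, have VC-subgraph dimension $O(s)$. They therefore have an $\eta$-net of log-cardinality at most $Cs\log(2/\eta)$ [23, Theorem 2.6.7].

Now $\varphi_b$ is the square of the clipped function $\langle b,\cdot\rangle$. Our class thus has a $4\eta$-net of log-cardinality at most $Cs\eta^{-2}\log(e+6D/s)$. Symmetrization and the maximal inequality for finite classes bound the expectation by

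$$8\eta+C\sqrt{\frac{s\log(e+6D/s)}{\eta^2n}}.$$

Take $\eta=\gamma/16$. $\square$

### A.3 Removing a maximal violator

Lemma A.1 has an additive error, which is useless for functions with small loss. The next step exchanges this error for the removal of a small part of the measure. The same part works for all functions.

Let $\mathcal M$ be the set of rational positive semidefinite $D\times D$ matrices. For $M\in\mathcal M$, put

$$\chi_M(y)=1-e^{-y^\top My},\qquad U(M)=\sum_{i\le6D}\chi_M(z_i).$$

When integrating over the cube, $\chi_M$ stands for $\chi_M(u(x))$. We use this family because of the identity

$$\chi_{M_0+M}-\chi_{M_0}=(1-\chi_{M_0})\chi_M\le\chi_M. \tag{A.5}$$

**Lemma A.2.** *Let $P$ be a probability measure on the cube. Let $r,s\ge1$ be integers and $n\ge Csr^{12}\log(e+6D/s)$. With probability at least $1-1/(4r^2)$, there is a function $\theta$ with values in $[0,1]$ and $P\theta\le1/(2r)$ such that*

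$$P[(1-\theta)\chi_M]\le8P_n\chi_M+\frac{8U(M)}s+\frac1{2\beta}\qquad\text{for all }M\in\mathcal M. \tag{A.6}$$

*Proof.* Apply Lemma A.1 to the law of $\xi(x)$ with $\gamma=1/(32r^3)$, and use Markov's inequality. With the stated probability,

$$P\varphi_b\le P_n\varphi_b+\frac1{8r}+\frac{\mathcal N(b)}s\qquad\text{for all }b,$$

since the inequality is trivial when $\mathcal N(b)>s$.

Substitute $b=b(a)$, use (A.4), and average over a centered Gaussian vector $a$ with covariance $M$. A standard normal variable $g$ satisfies $\mathbb E\min\{g^2,1\}>1/2$, so

$$\tfrac12\chi_M(y)\le\mathbb E\min\{\langle a,y\rangle^2,1\}\le2\chi_M(y).$$

We obtain $P\chi_M\le4P_n\chi_M+1/(4r)+4U(M)/s$. Equivalently,

$$\Phi(M):=P\chi_M-8P_n\chi_M-\frac{8U(M)}s\le\frac1{2r}-P\chi_M. \tag{A.7}$$

Since $\Phi(0)=0$, there is $M_0\in\mathcal M$ with

$$\Phi(M_0)\ge\max\Big\{0,\ \sup_{\mathcal M}\Phi-\frac1{2\beta}\Big\}.$$

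Take the first such matrix in a fixed enumeration, so that the choice is measurable. Put $\theta=\chi_{M_0}$. Then (A.7) gives $P\theta\le1/(2r)$. For every $M\in\mathcal M$ we have $\Phi(M_0+M)-\Phi(M_0)\le1/(2\beta)$, and (A.5) turns this into (A.6). $\square$

### A.4 Iteration

We now halve the untreated mass repeatedly, in the spirit of the successive sampling rounds of [20]. Write $|\sigma|$ for the mass of a measure $\sigma$, and put $\beta_j=2^{1-j}\beta$. Start with $\rho_1=\rho$. At level $j$ we have a measure $\rho_j\le\rho$ with $|\rho_j|\le\beta_j$. Stop if $\beta_j<1$ or $\rho_j=0$. Otherwise put

$$r=j^2,\qquad s_j=\lceil j^2\beta_j\rceil,\qquad n_j=\big\lceil Cs_jr^{12}\log(e+6D/s_j)\big\rceil,\qquad\sigma_1=\rho_j.$$

For $l=1,\dots,r$, perform the following round.

1. Draw $n_j$ independent points from $\sigma_l/|\sigma_l|$, conditioned on the event in the proof of Lemma A.2. Let $\theta_l$ be the resulting function.
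2. Give each point the weight $\omega=|\sigma_l|/(rn_j)\le1$.
3. Set $\sigma_{l+1}=(1-\theta_l)\sigma_l$.

Then define

$$\rho_{j+1}=\rho_j-\frac1r\sum_{l=1}^r\sigma_{l+1}.$$

The measures $\sigma_l$ decrease, so $0\le\rho_{j+1}\le\sigma_1-\sigma_{r+1}$. Each round removes mass at most $\beta_j/(2r)$. Hence $|\rho_{j+1}|\le\beta_{j+1}$, as required.

**Number of nodes.** Since $\beta\ge D$, we have $\log(e+6D/s_j)\le Cj$. Level $j$ therefore uses at most $Cj^{29}\beta_j$ nodes. The total, including the frame, is $O(\beta)$.

**Proof of (A.1).** Multiply (A.6) by $|\sigma_l|/r$ and sum over the rounds of level $j$. This gives

$$\int\chi_M\,d(\rho_j-\rho_{j+1})\le8\sum_{i\text{ in level }j}\omega_i\chi_M(u(x_i))+\frac{8U(M)}{j^2}+\frac{\beta_j}{2\beta}.$$

The measure left at the end has mass less than one. Summing over levels,

$$\int\chi_M\,d\rho\le8\sum_{i>6D}\omega_i\chi_M(u(x_i))+14\,U(M)+2 .$$

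Take $M=aa^\top$ with $a$ rational. Use $\frac12\min\{z,1\}\le1-e^{-z}\le\min\{z,1\}$, and $\omega\min\{z,1\}\le\min\{\omega z,1\}$ for $\omega\le1$. The left side of (A.1) is then at most $28\Sigma(a)+4$. By continuity this holds for every $a$, which proves (A.1) when $\Sigma(a)\ge1$.

If $\Sigma(a)<1$, no term of $\Sigma(a)$ is truncated. Then (A.3) gives

$$\Sigma(a)\ge a^\top Ha\ge|a|^2=\int\langle a,u\rangle^2d\rho,$$

so (A.1) holds in this case too.

**Proof of (A.2).** Each level was divided into $j^2$ rounds to ensure that no region is sampled too heavily. Indeed, at level $j$,

$$\frac1r\sum_{l=1}^r\sigma_l\le(\rho_j-\rho_{j+1})+\frac\rho{j^2}.$$

The sum $\Lambda$ of the measures $\sigma_l/r$ over all rounds and levels therefore always satisfies $\Lambda\le3\rho$.

Given the past, an unconditioned round satisfies

$$\mathbb E\prod_i(1+\omega_i\phi(x_i))\le\exp\Big(\frac1r\int\phi\,d\sigma_l\Big).$$

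Conditioning multiplies this bound by at most $(1-1/(4j^4))^{-1}$. The product of these factors over all rounds is at most $(1-\sum_j1/(4j^2))^{-1}<2$. Successive conditioning gives

$$\mathbb E\Big[e^{-\int\phi\,d\Lambda}\prod_{i>6D}\big(1+\omega_i\phi(x_i)\big)\Big]\le2$$

for every frame. Together with $\Lambda\le3\rho$ and (A.3), this proves (A.2). $\square$

## B Lower bound for adaptive methods

We prove Theorem 2.1. Consider a method with budget $B$ that satisfies (1.2). Run it with all answers equal to zero, and call its nodes $x_i^0$. Since $p(0)=0$, it outputs zero with probability at least $1-\delta$.

Let $\nu_0$ be the density of the absolutely continuous part of the measure $\mathbb E\sum_i\delta_{x_i^0}$. Put

$$\nu=16(\nu_0+B)/m,\qquad\text{so that}\qquad\int\nu\le32B/m.$$

It suffices to show that $\nu$ is feasible for $\tau(3\varepsilon)$. Suppose instead that $p(G)\le1$, $\mu(G)\ge3\varepsilon$ and $\mathcal E(G,\nu)<1$. We may set $G=0$ on a null set carrying the singular part, as this changes none of these three quantities.

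**The zero run sees little of $G$.** Let $\ell=\log(1+G^2/\nu)$. Split $\{G\ne0\}$ into $S_1$, where $1+\ell>T$, and the remainder $S_2$. If $k=0$, then $S_1$ is empty. On $S_2$ we have $\ell\le(1-1/T)(1+\ell)=(L/m)(1+\ell)$. Since $\nu_0\le m\nu/16$,

$$\mathbb E\,\#\{i:x_i^0\in S_1\}\le\frac k{16},\qquad\mathbb E\sum_{x_i^0\in S_2}\ell(x_i^0)\le\frac L{16}.$$

Call a random seed *good* if its zero run outputs zero, places at most $k$ nodes in $S_1$, and has $\sum_{x_i^0\in S_2}\ell(x_i^0)\le L/4$. By Markov's inequality, good seeds have probability at least $1-\frac14-\frac1{16}-\frac14=\frac7{16}$.

**Hiding $G$.** Partition the cube into small equal cells $Q$, and attach to them independent uniform variables $U_Q$ on $[0,1]$. Let $h=0$ outside $S_2$. For $x\in S_2\cap Q$, let

$$h(x)=\begin{cases}-G(x)&\text{if }U_Q\le e^{-\ell(x)},\\ \nu(x)/G(x)&\text{otherwise.}\end{cases}$$

Since $e^{-\ell}=\nu/(\nu+G^2)$, we have $\mathbb Eh(x)=0$ and $\mathbb Eh(x)^2=\nu(x)$ on $S_2$. As the mesh tends to zero,

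$$\mu(h)\to0,\qquad\|h\|_2^2\to\int_{S_2}\nu<1$$

in probability. Indeed, the integral of a bounded function of $(x,U_Q)$ has variance $O(\max|Q|)$, and the integrable case follows by truncation.

With probability $1-o(1)$, the function $F=G+h$ therefore has $p(F)\le2$ and $\mu(F)>2\varepsilon$. For such an $F$, the output zero is a failure. Averaging (1.2) over $F$, the probability of the output zero is at most $\delta+o(1)$.

**Contradiction.** Let the adversary replace the first $k$ answers in $S_1$ by zero. Given a good seed, $F$ vanishes at all the $x_i^0\in S_2$ with probability at least

$$\prod_{x_i^0\in S_2}e^{-\ell(x_i^0)}\ge\delta^{1/4},$$

since nodes that share a cell only increase this probability. On that event, induction on the queries shows that the run coincides with the zero run. The output is thus zero with probability at least $\frac7{16}\delta^{1/4}$. This exceeds $\delta$ for $\delta\le1/4$, a contradiction. $\square$

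For Theorem 6.3, assume $\|G\|_2=3A$ in place of $\mu(G)\ge3\varepsilon$. With probability $1-o(1)$ we then have $p(F)\le2$ and $\|F\|_2>3A-1\ge2A$. The output zero is again a failure, and the rest of the proof is unchanged.
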